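# Volatility of Volatility and Leverage Effect from Options and Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Option-based estimators of the volatility of volatility and the leverage effect are precise but biased, because options have a positive tenor $T$. Return-based estimators have no such bias but converge slowly. We ask what the two data sources achieve together, and we find that their gains multiply. Suppose the option-implied variance differs from the spot variance by a semimartingale of size $\varepsilon\gg n^{-1/2}$, where $n$ is the number of observation times. We estimate the integrated quantities with error $\varepsilon^{1/2}n^{-1/4}$, compared with $\varepsilon$ from options and $n^{-1/4}$ from returns. For the spot quantities the error is $n^{-1/4}+\varepsilon^{3/4}n^{-1/8}$, and feasible inference does not require $T\to0$. In nonparametric factor models with jump activity $r\in(0,1)$ and polynomially shrinking tenor, one can take $\varepsilon=(T/\log n)^{1-r/2}$. Both terms involving $\varepsilon$ are then minimax optimal, including the logarithm.

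*JEL Classification:* C14, C22, C58, G13.

*Keywords:* Control variate; leverage effect; minimax rate; options; volatility of volatility.

## 1 Introduction

The volatility of volatility measures how strongly volatility moves, and the leverage effect measures how it moves with the price. Both matter for pricing and hedging volatility risk. Both are hard to estimate, since they are quadratic covariations involving a latent process.

One approach uses high-frequency returns; see Wang and Mykland (2014), Vetter (2015), Aït-Sahalia et al. (2017), Li et al. (2022) and Liu et al. (2025). With $n$ noise-free prices on a fixed interval, the error is of order $n^{-1/4}$ for the integrated quantities and $n^{-1/8}$ for the spot ones. The first rate is known to be optimal (Hoffmann, 2002; Liu, 2026).

Chong and Todorov (2024) instead use the option-based spot variance of Todorov (2019). With $k_n$ increments and sufficiently accurate quotes, their error is of order $k_n^{-1/2}$. They require $k_nT=O(1)$, where $T$ is the tenor of the options, so this error is at least of order $\sqrt T$. The tenor also matters numerically. In one of their simulation designs, six-day options understate the volatility of volatility by 62%, and extrapolation from two tenors reduces this to 11%. Returns look like a poor remedy: in the same study, the standard deviation of the return-based estimator is between 10 and 322 times the true value.

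This paper asks whether returns can nevertheless remove the tenor bias, and at what cost. A weighted average of the two estimators only selects the better of their rates. We show that more is possible. If the tenor bias has size $\varepsilon$, the return-based error can be multiplied by $\varepsilon^{1/2}$ for the integrated quantities. For the spot quantities it can be multiplied by $\varepsilon^{3/4}$, until it reaches $n^{-1/4}$. For example, when $\varepsilon=n^{-1/4}$, each source alone gives the integrated volatility of volatility with error $n^{-1/4}$. Together they give $n^{-3/8}$.

We use returns only to estimate the gap between the spot variance and its option-implied proxy. Over a block of length $h$, the gap moves by $\varepsilon\sqrt h$, and returns measure it with error $(nh)^{-1/2}$. These balance at $h=1/(\varepsilon\sqrt n)$. The blocks are therefore longer by a factor $1/\varepsilon$ than those of return-based methods. The tenor bias is a covariation involving the gap, and $1/h$ blocks estimate it with relative error $\sqrt h$.

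We also prove that these rates cannot be improved. We construct an arbitrage-free model in which small risk-neutral jumps hide one volatility factor from all options with tenor at least $T$. The lower bound holds even if the model is known and the options are quoted with any polynomial precision. One consequence is an exact condition on the tenor. With finite activity jumps and $T=n^{-\iota}$, the spot rate $n^{-1/4}$ is attainable if and only if $\iota\ge1/6$. The conditions of Chong and Todorov (2024) approach this rate only if $\iota\geq1/2$.

The closest earlier work is Chong and Todorov (2024). We borrow their statistic, whose autocovariance correction goes back to Zhou (1996), and their variance estimator. Todorov and Zhang (2022) combine options and returns to measure the level of volatility. Chong and Todorov (2026) aggregate the difference between return-based and option-based variances to test market integration. Kalnina and Xiu (2017) estimate the leverage correlation from an instrument that is assumed to be a function of the spot variance; we assume no such link. Our use of the proxy is an instance of the classical control variate idea.

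For the lower bound, we adapt the device of Jacod and Reiß (2014) by which small jumps imitate a diffusion; see Todorov (2019) for a lower bound on spot volatility from options. Conditioning on the volatility factors follows Hoffmann (2002). A rapidly mean-reverting perturbation of the variance also appears in Liu (2026), who treats return data only. To our knowledge, the combined rates and their optimality are new.

Section 2 gives the setting, and Section 3 describes the option-based variance and its bias. Section 4 presents the estimators and Section 5 the lower bounds. Section 6 concludes. Appendix A derives an expansion of the option-based variance, and Appendix B contains the remaining proofs.

## 2 Setting

The log-price $x$ is observed at the times $t_i=i\Delta$, $i=0,\dots,n$, where $\Delta=1/n$. The statistical measure is $\mathbb P$ and the risk-neutral measure is $\mathbb Q$. Expectations and the norms $\|\cdot\|_p$ refer to $\mathbb P$ unless marked otherwise. The model and the tenor may depend on $n$, but the constants $r\in[0,1)$, $K$, $C$ and $C_p$ do not. All statements are for $n$ large enough.

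Let $B$ be a multidimensional Brownian motion. We call a process $A$ *regular* if, under $\mathbb P$,
$$A_t=A_0+\int_0^t\alpha^A_s\,ds+\int_0^t\sigma^A_s\cdot dB_s+\sum_{s\le t}(A_s-A_{s-}),$$
where $|\alpha^A|+|\sigma^A|\le C$ and, for $s\le t$ and with $0^0=0$,
$$\mathbb E\Big[|\sigma^A_t-\sigma^A_s|^2+\sum_{s<s'\le t}(|A_{s'}-A_{s'-}|\wedge1)^r\,\Big|\,\mathcal F_s\Big]\le C(t-s).\tag{2.1}$$
Linear combinations of regular processes with bounded coefficients are regular.

The spot variance is $c_t=|\sigma^x_t|^2$. Its diffusive variance and the leverage effect are
$$VV_t=|\sigma^c_t|^2,\qquad LV_t=\sigma^x_t\cdot\sigma^c_t.$$
We estimate the spot values $VV_1$ and $LV_1$, as well as $IVV=\int_0^1VV_t\,dt$ and $ILV=\int_0^1LV_t\,dt$.

Our estimators need only the two assumptions of Section 3. To verify those assumptions and to discuss optimality, we use the following class of models.

**Definition 2.1.** A model belongs to $\mathcal M(r,K)$ if there is a latent factor process $Y$ such that, under $\mathbb Q$,
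$$\begin{aligned}dx_t&=\alpha(Y_t)\,dt+\sigma(Y_t)\cdot dB_t+\textstyle\int z\,\mathfrak m(dt,dz,dz'),\\ dY_t&=b(Y_t)\,dt+\beta(Y_t)\,dB_t+\textstyle\int z'\,\mathfrak m(dt,dz,dz'),\end{aligned}$$
and the following conditions hold.

1. The jump measure $\mathfrak m$ has compensator $\lambda(Y_{t-},z,z')F(dz,dz')\,dt$, with
$$\int\big(|z|^r\mathbf 1_{\{|z|\le1\}}+e^{3|z|}\mathbf 1_{\{|z|>1\}}+\mathbf 1_{\{z'\ne0\}}\big)\,dF\le K.$$
2. The dimensions of $Y$ and $B$ are at most $K$. The functions $\sigma$, $b$, $\beta$, $\lambda(\cdot,z,z')$ and their derivatives up to order five are bounded by $K$.
3. We have $\alpha=-\frac12c-\int(e^z-1)\lambda\,dF$ with $c=|\sigma|^2$, so that $e^x$ is a $\mathbb Q$-martingale.
4. The measures $\mathbb P$ and $\mathbb Q$ are locally equivalent. Under $\mathbb P$, the drifts are adapted processes bounded by $K$, and the compensator of $\mathfrak m$ is at most $KF(dz,dz')\,dt$.

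The factors and all coefficients are unknown. Price and volatility may jump together, and the jump intensity may have its own factors.

## 3 Option-Based Volatility Estimators and Their Bias

Let $O_{t,S}(k)$ be the price of the out-of-the-money option with tenor $S$ and log-moneyness $k$, divided by the spot price. Interest and dividends are zero. With $X=x_{t+S}-x_t$, this price is $\mathbb E^{\mathbb Q}_t(e^k-e^X)^+$ for $k\le0$ and $\mathbb E^{\mathbb Q}_t(e^X-e^k)^+$ for $k>0$. For $v=u/\sqrt T$, the spanning formula of Carr and Madan (2001) gives
$$\mathcal L_{t,T}(u):=\mathbb E^{\mathbb Q}_t\big[e^{iv(x_{t+T}-x_t)}\big]=1-(v^2+iv)\int_{\mathbb R}e^{(iv-1)k}O_{t,T}(k)\,dk.\tag{3.1}$$
The variance proxy of Todorov (2019) is
$$Z_t=-\frac2{u^2}\log|\mathcal L_{t,T}(u)|.\tag{3.2}$$
We hold the tenor $T$ constant as $t$ varies, as is done for the VIX.

At time $t_i$ we observe the quotes
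$$\widehat O_{i,S}(k)=O_{t_i,S}(k)\,(1+\varsigma\,\xi_{i,S,k}),\qquad S\in\mathcal T_i,\quad k\in\delta\mathbb Z,\quad|k|\le\log n.\tag{3.3}$$
Here $\mathcal T_i\subset[T,1]$ is a finite deterministic set containing $T$, and $0<\varsigma\le1$. The variables $\xi_{i,S,k}$ are i.i.d. standard normal and independent of the price model. They are added to the filtration at time $t_i$. Replacing the integral in (3.1) by the Riemann sum of the quotes gives an estimator $\widehat{\mathcal L}_i$, and we set
$$\widehat Z_i=-\frac2{u^2}\log\big(|\widehat{\mathcal L}_i|\vee\Delta\big).\tag{3.4}$$

The results of Section 4 apply to any proxy $Z$ and any estimates $\widehat Z_i$ with the following two properties. We call $G=c-Z$ the *gap*.

**Assumption A.** *For a deterministic $\varepsilon=\varepsilon_n\le1$ with $\varepsilon\sqrt n\to\infty$, the processes $x$, $Z$ and $G/\varepsilon$ are regular.*

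**Assumption B.** *We have $\widehat Z_i=Z_{t_i}+\eta_i+\eta_i'$, where $\eta_i$ is $\mathcal F_{t_i}$-measurable and $\mathbb E[\eta_i\mid\mathcal F_{t_i-}]=0$. For every $p\ge1$, $\|\eta_i\|_p\le C_p\sqrt\Delta$ and $\|\eta_i'\|_p\le C_p\Delta$.*

Assumption A remains true if $\varepsilon$ is increased, so an upper bound on the size of the gap suffices. Assumption B allows option errors of the same order as the volatility increments.

**Proposition 3.1.** *There is a constant $C_0=C_0(K)$ with the following property. Let $T\ge\Delta$, and suppose that one of the following holds:*

*(a) $u\ge1$ is fixed, $T\le e^{-C_0u^2}$ and $\varepsilon\ge T^{1-r/2}$;*

*(b) $r>0$, $T\to0$, $u^2=\frac r{4C_0}\log(1/T)$ and $\varepsilon\ge(T/\log(1/T))^{1-r/2}$.*

*If $\varepsilon\le1$, $\varepsilon\sqrt n\to\infty$ and $\delta\le T\Delta$, then (3.2) and (3.4) satisfy Assumptions A and B, with constants that are uniform over $\mathcal M(r,K)$. In case (a), $\delta\le C\sqrt T\Delta$ suffices.*

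The last condition is the regime $\phi>0$ of Chong and Todorov (2024), in which option errors do not slow down their estimators.

## 4 Combined Estimators

Since $c=Z+G$, we have
$$VV_t=|\sigma^Z_t|^2+\sigma_t^{2Z+G}\cdot\sigma_t^G,\qquad LV_t=\sigma_t^x\cdot\sigma_t^Z+\sigma_t^x\cdot\sigma_t^G.\tag{4.1}$$
Option-based estimators target the first term of each sum. The second term is of order $\varepsilon$ and accounts for their bias. We estimate both terms by the same statistic, applied at two different time scales.

Fix $\varpi$ with $\max\{3/8,\,1/(4-2r)\}<\varpi<1/2$. Let $[y]_\tau$ denote $y$ clipped to the interval $[-\tau^\varpi,\tau^\varpi]$. Take two series $a,a'$ observed on the grid, a step $\tau$ that is a multiple of $\Delta$, and an integer $N$. Write $a_j$ for the value of $a$ at time $s_j=1-(N-j)\tau$, $j=0,\dots,N$, and put
$$\dot a_j=[a_j-a_{j-1}]_\tau,\qquad q_j=\frac1\tau\big(\dot a_j\dot a_j'+\dot a_{j-1}\dot a_j'+\dot a_j\dot a_{j-1}'\big).$$
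The statistic and its variance estimator are
$$Q_{\tau,N}(a,a')=\frac1N\sum_{j=2}^Nq_j,\qquad \mathrm{AVar}_{\tau,N}(a,a')=\frac1N\sum_{j=4}^N\big(q_j^2+2q_jq_{j-1}-3q_jq_{j-2}\big).$$
Apart from the form of the truncation, $Q_{\Delta,k_n}(\widehat Z,\widehat Z)$ is the volatility of volatility statistic of Chong and Todorov (2024).

To estimate the gap, let $m=\lceil\sqrt n/\varepsilon\rceil$ and $h=m\Delta$, so that $h\sim\sqrt\Delta/\varepsilon\to0$. For $i\ge m$, define
$$\widehat G_i=\frac1m\sum_{i'=i-m+1}^i\big(\widehat c_{i'}-\widehat Z_{i'-1}\big),\qquad\text{where}\quad \widehat c_i=\frac1\Delta[x_{t_i}-x_{t_{i-1}}]_\Delta^2.$$
For integers $k_n\le n$ and $l_n\le1/h-1$, our estimators are
$$\begin{aligned}\widehat{VV}&=Q_{\Delta,k_n}(\widehat Z,\widehat Z)+\varepsilon\,Q_{h,l_n}(2\widehat Z+\widehat G,\widehat G/\varepsilon),\\ \widehat{LV}&=Q_{\Delta,k_n}(x,\widehat Z)+\varepsilon\,Q_{h,l_n}(x,\widehat G/\varepsilon).\end{aligned}\tag{4.2}$$

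**Theorem 4.1.** *Suppose that Assumptions A and B hold.*

*(i) If $k_n=n$ and $l_n=\lfloor1/h\rfloor-1$, then*
$$\mathbb E|\widehat{VV}-IVV|+\mathbb E|\widehat{LV}-ILV|\le C\varepsilon^{1/2}n^{-1/4}.$$

*(ii) If $k_n=\lceil\Delta^{-1/2}\rceil$ and $l_n=\lceil h^{-1/2}\rceil$, then*
$$\mathbb E|\widehat{VV}-VV_1|+\mathbb E|\widehat{LV}-LV_1|\le C\big(n^{-1/4}+\varepsilon^{3/4}n^{-1/8}\big).$$

Slightly shorter windows give feasible inference for the spot quantities. Let $\nu_i=\mathbb E[\eta_i^2\mid\mathcal F_{t_i-}]/\Delta$.

**Theorem 4.2.** *Suppose that Assumptions A and B hold and that*
$$k_n\to\infty,\qquad l_n\to\infty,\qquad k_n^2\Delta\to0,\qquad l_n^2h\to0.$$
*Assume further that $1/c_1+1/|\sigma^Z_1|=O_p(1)$, and that $\mathbb E|\nu_i-\nu_{i'}|\to0$ uniformly over $t_i,t_{i'}\in[1-l_nh,1]$. Then*
$$\frac{\widehat{VV}-VV_1}{\sqrt{k_n^{-1}\mathrm{AVar}_{\Delta,k_n}(\widehat Z,\widehat Z)+\varepsilon^2l_n^{-1}\mathrm{AVar}_{h,l_n}(2\widehat Z+\widehat G,\widehat G/\varepsilon)}}\xrightarrow{\ \mathcal L\ }N(0,1)$$
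*and*
$$\frac{\widehat{LV}-LV_1}{\sqrt{k_n^{-1}\mathrm{AVar}_{\Delta,k_n}(x,\widehat Z)+\varepsilon^2l_n^{-1}\mathrm{AVar}_{h,l_n}(x,\widehat G/\varepsilon)}}\xrightarrow{\ \mathcal L\ }N(0,1).$$

No condition links $k_n$ to $T$, and $T$ need not shrink. The user also need not know which of the two variance terms dominates. If $\varepsilon^2k_n/l_n\to0$, the correction removes the bias without changing the asymptotic variance. When $\varepsilon=O(n^{-1/6})$, such an $l_n$ exists for every admissible $k_n$.

**Remark 4.3.** For a $C^2$ transform $f(c)$, such as the log-variance, the spot estimands are $f'(c_1)^2VV_1$ and $f'(c_1)LV_1$. By (B.5) below, $\widehat Z_n+\widehat G_n=c_1+O_p(\varepsilon\sqrt h)$, and this error is negligible compared with $\varepsilon l_n^{-1/2}$. If $f'$ does not vanish, Theorem 4.2 therefore extends to these estimands by substitution.

Table 1 compares the orders of the errors.

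**Table 1: Orders of the estimation error**

| Method | Integrated | Spot |
|---|---|---|
| Return-based | $n^{-1/4}$ | $n^{-1/8}$ |
| Option-based, under the conditions of Chong and Todorov (2024) | not treated | at least $n^{-1/4}+T^{1/2}$ |
| Option-based, first terms of (4.2) only | $\varepsilon$ | $n^{-1/4}+\varepsilon$ |
| Combined, (4.2) | $\varepsilon^{1/2}n^{-1/4}$ | $n^{-1/4}+\varepsilon^{3/4}n^{-1/8}$ |

## 5 Lower Bounds

The estimators (4.2) use one tenor and one value of $u$. One might hope to gain from the rest of the option surface, for instance by extrapolating across tenors as in Todorov and Zhang (2023). This can help in particular models. The next theorem shows that it cannot improve the terms involving $\varepsilon$ uniformly over $\mathcal M(r,K)$.

**Theorem 5.1.** *Let $r\in[0,1)$, let $T=n^{-\iota}$ with $0<\iota<1/(2-r)$, and put $\varepsilon_*=(T/\log n)^{1-r/2}$. Suppose that $1/\delta$, $1/\varsigma$ and $\max_i\#\mathcal T_i$ are bounded by a fixed power of $n$, and that $K$ is large enough. Then there is $\kappa>0$ with the following property. For each row below and each large $n$, there is a model in $\mathcal M(r,K)$ in which every estimator $\widehat\vartheta$ based on the indicated data satisfies $\mathbb P(|\widehat\vartheta-\vartheta|\ge\kappa\rho_n)\ge\kappa$.*

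| Data | $\rho_n$ for $\vartheta=IVV,\ ILV$ | $\rho_n$ for $\vartheta=VV_1,\ LV_1$ |
|---|---|---|
| Prices and quotes (3.3) | $\varepsilon_*^{1/2}n^{-1/4}$ | $\varepsilon_*^{3/4}n^{-1/8}$ |
| Quotes (3.3) only | $\varepsilon_*$ | $\varepsilon_*$ |
| Prices only | $n^{-1/4}$ | $n^{-1/8}$ |

The last row gives the familiar return-based rates and is included for comparison. Together with Theorem 4.1, the last two rows show that each source alone is polynomially worse than the combination for the integrated quantities.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $\delta\le T\Delta$. Then the following statements hold for rates in probability that are uniform over $\mathcal M(r,K)$.*

*(i) If $r>0$, the minimax rate for $IVV$ and $ILV$ is $(T/\log n)^{(2-r)/4}\,n^{-1/4}$.*

*(ii) If $r>0$ and $\iota<1/(6-3r)$, the minimax rate for $VV_1$ and $LV_1$ is $(T/\log n)^{3(2-r)/8}\,n^{-1/8}$.*

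*(iii) For every $r\in[0,1)$, the rate $n^{-1/4}$ is attainable for $VV_1$ and $LV_1$ if and only if $\iota\ge1/(6-3r)$.*

For $r=0$, the upper and lower bounds corresponding to (i) and (ii) differ by a power of $\log n$. The rate $n^{-1/4}$ in (iii) is the one that local realized covariations attain when $c$ itself is observed. We do not claim that it is minimax for very short tenors, where the shape of the option smile carries further information (Todorov, 2021).

## 6 Conclusion

Returns estimate the dynamics of volatility poorly, but they estimate the dynamics of a small error in a volatility proxy much more accurately. Using them in this way corrects the tenor bias of option-based estimators and yields rates that neither source attains alone. The dependence of these rates on the tenor is optimal.

Our assumptions and those of Chong and Todorov (2024) are not nested. They follow contracts with a fixed expiration date, allow non-Markovian dynamics with locally bounded coefficients, and cover option errors that dominate the volatility increments. We use a constant tenor and bounded coefficients, and we verify Assumption A for factor models. The results here are asymptotic. The correction needs a longer window than the uncorrected statistic, and we have not examined its finite-sample performance.

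## Appendix A. Expansion of the Option-Based Variance

Assumption A concerns the semimartingale coefficients of the gap. We therefore need an expansion of $\mathcal L_{t,T}(u)$ whose remainder can be differentiated in the factors. Its leading terms are those of Todorov (2021) and Chong and Todorov (2023). Below, $\|\cdot\|_{C^j}$ is the supremum norm of a function and its derivatives up to order $j$.

**Theorem A.1.** *There is $C_0=C_0(K)\geq1$ such that the following holds on $\mathcal M(r,K)$ whenever $u\ge1$ and $Te^{C_0u^2}\le1$. We have $|\mathcal L_{t,T}(u)|\ge e^{-C_0u^2}$ and $G_t=g(Y_t)$, where*
$$\|g\|_{C^2}\le C_0(T/u^2)^{1-r/2}+Te^{C_0u^2}.$$

*Proof.* We have $v=u/\sqrt T\ge1$ and $Tu^2\le1$. The constants $C$ below depend only on $K$. Put
$$\psi=\int(e^{ivz}-1)\lambda\,dF,\qquad\Psi=iv\alpha-\tfrac12v^2c+\psi.$$
Then $\|\alpha\|_{C^5}\le C$ and $\|\psi\|_{C^5}\le Cv^r$. Define
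$$P_tf(y)=\mathbb E^{\mathbb Q}\big[e^{iv(x_t-x_0)}f(Y_t)\mid Y_0=y\big],$$
so that $\mathcal L_{t,T}(u)=P_T1(Y_t)$. By Itô's formula, the generator of $P_t$ is
$$\mathcal Af=\Psi f+(b+iv\beta\sigma)\cdot\nabla f+\tfrac12\operatorname{tr}(\beta\beta^\top\nabla^2f)+\int_{\{z'\ne0\}}e^{ivz}\big(f(\cdot+z')-f\big)\lambda\,dF.$$

*Step 1: we show that $\|P_tf\|_{C^2}\le Cu^2\|f\|_{C^2}$ for $t\le T$.* Let $Y^0$ solve the factor equation without jumps, starting from $y$. Set
$$\Psi^0=iv\alpha+\int_{\{z'=0\}}(e^{ivz}-1)\lambda\,dF-\int_{\{z'\ne0\}}\lambda\,dF,$$
$$P^0_tf(y)=\mathbb E^{\mathbb Q}\big[e^{I_t}f(Y_t^0)\big],\qquad I_t=iv\int_0^t\sigma(Y^0_s)\cdot dB_s+\int_0^t\Psi^0(Y^0_s)\,ds.$$
We have $|e^{I_t}|\le1$ and $\|\Psi^0\|_{C^2}\le Cv$. Since $b$ and $\beta$ have bounded derivatives, the first two $y$-derivatives of $Y^0$ have bounded moments of all orders (Kunita, 1990, Chapter 4). By Burkholder's inequality, those of $I_t$ have $L^4$-norms at most $C(v\sqrt t+vt)\le Cu$. Differentiating under the expectation gives $\|P_t^0f\|_{C^2}\le Cu^2\|f\|_{C^2}$.

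Conditioning on the first jump of $Y$ yields
$$P_t=P_t^0+\int_0^tP_s^0\mathcal JP_{t-s}\,ds,\qquad\mathcal Jf=\int_{\{z'\ne0\}}e^{ivz}f(\cdot+z')\lambda\,dF.$$
The operator $\mathcal J$ has norm at most $C$, both in the supremum norm and on $C^2$. Iteration expresses $P_t$ as a series whose $j$th term has norm at most $(Cu^2)^{j+1}t^j/j!$ on $C^2$. The claim follows because $tu^2\le1$.

*Step 2: an approximate solution.* Let
$$\Phi_t=t\Psi-\tfrac i4t^2v^3\,\beta\sigma\cdot\nabla c,\qquad \Phi_t'=\Phi_t+\tfrac12tv^2c.$$
For $t\le T$ we have $\|\Phi_t'\|_{C^4}\le C(Tv+T^2v^3)$. Hence $\|\Phi_t\|_{C^4}\le Cu^2$ and $v\|\Phi'_t\|_{C^4}\le Cu^4$. The second term of $\Phi_t$ is chosen so that the terms in $tv^3\beta\sigma\cdot\nabla c$ cancel in the following identity:
$$\begin{aligned}e^{-\Phi_t}(\mathcal A-\partial_t)e^{\Phi_t}={}&iv\beta\sigma\cdot\nabla\Phi_t'+b\cdot\nabla\Phi_t+\tfrac12\operatorname{tr}\big(\beta\beta^\top(\nabla^2\Phi_t+\nabla\Phi_t\nabla\Phi_t^\top)\big)\\&+\int_{\{z'\ne0\}}e^{ivz}\big(e^{\Phi_t(\cdot+z')-\Phi_t}-1\big)\lambda\,dF.\end{aligned}$$
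It follows that $\|(\mathcal A-\partial_t)e^{\Phi_t}\|_{C^2}\le e^{Cu^2}$. Itô's formula gives
$$P_T1-e^{\Phi_T}=\int_0^TP_{T-t}(\mathcal A-\partial_t)e^{\Phi_t}\,dt.$$
By Step 1, $P_T1=e^{\Phi_T}(1+E)$ with $\|E\|_{C^2}\le Te^{Cu^2}$. For $C_0$ large enough, this implies $\|E\|_{C^2}\le1/2$, $|P_T1|\ge e^{-C_0u^2}$ and $2\|\log|1+E|\|_{C^2}\le Te^{C_0u^2}$. Finally,
$$g=c+2u^{-2}\log|P_T1|=2v^{-2}\operatorname{Re}\psi+2u^{-2}\log|1+E|,$$
which gives the stated bound. ∎

*Proof of Proposition 3.1.* In case (b), $e^{C_0u^2}=T^{-r/4}$. Theorem A.1 therefore gives $\|g\|_{C^2}\le C\varepsilon$ in both cases.

If $\|f\|_{C^2}\le C$, Itô's formula shows that $f(Y)$ has bounded drift and has diffusion coefficient $(\beta^\top\nabla f)(Y)$. The latter is a bounded Lipschitz function of $Y$. Since $Y$ has bounded coefficients and jumps at a bounded rate, (2.1) holds for $f(Y)$. Thus $Z$ and $G/\varepsilon$ are regular. So is $x$, by the same argument and Definition 2.1. This proves Assumption A.

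For Assumption B, fix $i$ and let $o(k)=e^{-k}O_{t_i,T}(k)$ and $X=x_{t_i+T}-x_{t_i}$. The function $o$ is continuous, increases on $(-\infty,0]$ and decreases on $[0,\infty)$. Since $\mathbb E^{\mathbb Q}_{t_i}e^{3|X|}\le C$, we have $o(k)\le Ce^{-3|k|}$. Moreover,
$$o(0)=\tfrac12\mathbb E_{t_i}^{\mathbb Q}|e^X-1|\le C\sqrt T,\qquad\int o(k)\,dk=\mathbb E_{t_i}^{\mathbb Q}[e^X-1-X]\le CT.$$
The total variation of $e^{ivk}o(k)$ is therefore at most $Cu\sqrt T$. So discretizing and truncating the integral in (3.1) causes an error of at most $C(u^3\delta/\sqrt T+v^2n^{-3})$. The quote errors add a conditionally centered Gaussian term with variance at most
$$Cv^4\delta^2\sum_{k\in\delta\mathbb Z}o(k)^2\le Cu^4\delta/\sqrt T.$$

Now divide by $\mathcal L=\mathcal L_{t_i,T}(u)$. The factor $u^4e^{2C_0u^2}$ is bounded in case (a) and is at most $CT^{-1/2}$ in case (b). Hence
$$w:=\widehat{\mathcal L}_i/\mathcal L-1=w'+w'',$$
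where $|w''|\le C\Delta$ and, given $\mathcal F_{t_i-}$, $w'$ is centered Gaussian with variance at most $C\Delta$. Here we used that $Y_{t_i}=Y_{t_i-}$ almost surely.

Take $\eta_i=-2u^{-2}\operatorname{Re}w'$. On $\{|w|\le1/2\}$, the floor in (3.4) is inactive and $|\log|1+w|-\operatorname{Re}w|\le|w|^2$. The complement has probability at most $C_p\Delta^p$ for every $p$, and on it $|\eta_i'|\le C(\log n+|w|)$. Thus $\|\eta_i'\|_p\le C_p\Delta$. ∎

## Appendix B. Proofs

### B.1 A general result for the statistic $Q$

We treat both time scales at once. Let $\tau\to0$ and put $\upsilon=\tau^\varpi$.

**Lemma B.1.** *Suppose that, for every $p\geq1$,*
$$\|y\|_p\le C_p\sqrt\tau,\qquad\|\rho\|_p\le C_p\tau,\qquad\mathbb E(|J|\wedge\upsilon)\le C\tau\upsilon^{1-r},\tag{B.1}$$
*and that $y',\rho',J'$ satisfy the same bounds. Then $[y+\rho+J]_\tau[y'+\rho'+J']_\tau-yy'$ is $O(\tau^{3/2})$ in $L^1$ and $o(\tau)$ in $L^2$.*

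*Proof.* Removing $J$ and $J'$ changes the product by at most $2\upsilon(|J|\wedge\upsilon+|J'|\wedge\upsilon)$. This has mean at most $C\tau\upsilon^{2-r}\le C\tau^{3/2}$ and second moment at most $C\tau\upsilon^{4-r}=o(\tau^2)$. Next, $|[w]_\tau-w|\le|w|^{1+p}\upsilon^{-p}$ for all $w$. Choosing $p$ with $p(1/2-\varpi)\ge1/2$ gives $\|[y+\rho]_\tau-y\|_4\le C\tau$, and likewise with primes. Hölder's inequality completes the proof. ∎

The lemma also holds with conditional expectations throughout. By (2.1), the last bound in (B.1) holds whenever $|J|$ is at most the sum of the absolute jumps of a regular process over an interval of length $2\tau$.

Let $\mathcal G_j=\mathcal F_{s_j}$. We say that a series $a$ *tracks* a regular process $A$ at step $\tau$ if
$$a_j-a_{j-1}=\sqrt\tau\,(\mu_j+e_j-e_{j-1})+\rho_j+J_j,\qquad\mu_j=\frac1{\sqrt\tau}\int_{s_{j-1}}^{s_j}\sigma^A_s\cdot dB_s.$$
Here $\rho_j$ and $J_j$ are as in (B.1). The variable $e_j$ is $\mathcal G_j$-measurable with $\|e_j\|_p\le C_p$ for all $p$, and $\mathbb E[e_j\mid\mathcal G_{j-1}]=0$ for $j\ge1$. It may be correlated with $\mu_j$. Tracking is preserved under linear combinations with bounded coefficients.

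If $a$ tracks $A$ and $a'$ tracks $A'$, put
$$\theta_j=\frac1\tau\int_{s_{j-1}}^{s_j}\sigma^A_s\cdot\sigma^{A'}_s\,ds,\qquad\omega_j=\mu_j\mu_j'-\theta_j,\qquad V_j=(\mu_j,\mu_j',e_j,e_j',\omega_j)^\top,$$
$$\zeta_j=\omega_j+(\mu_j+e_j)(\mu'_{j-1}-e'_{j-2})+(\mu_j'+e_j')(\mu_{j-1}-e_{j-2})+e_je'_{j-1}+e_j'e_{j-1}.$$
Both $V_j$ and $\zeta_j$ are martingale differences, bounded in every $L^p$. For constant matrices $D_1$ and $D_2$, we can write
$$\zeta_j=\omega_j+V_j^\top D_1V_{j-1}+V_j^\top D_2V_{j-2}.$$

**Proposition B.2.** *Suppose that $a$ and $a'$ track $A$ and $A'$ at step $\tau$.*

*(i) We have*
$$Q_{\tau,N}(a,a')=\frac1{N\tau}\int_{1-N\tau}^1\sigma^A_s\cdot\sigma^{A'}_s\,ds+\frac1N\sum_{j=2}^N\zeta_j+O_{L^1}(\sqrt\tau+1/N).\tag{B.2}$$

*(ii) Let $N\to\infty$ and $N\tau\to0$. Suppose that a $\mathcal G_0$-measurable matrix $\Gamma$, bounded in every $L^p$, satisfies*
$$\max_{1\le j\le N}\mathbb E\big|\mathbb E[V_jV_j^\top\mid\mathcal G_{j-1}]-\Gamma\big|\to0.\tag{B.3}$$
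*Then both $N^{-1}\sum_j\zeta_j^2$ and $\mathrm{AVar}_{\tau,N}(a,a')$ equal $\Sigma+o_p(1)$, where*
$$\Sigma=\Gamma_{55}+\operatorname{tr}(D_1^\top\Gamma D_1\Gamma)+\operatorname{tr}(D_2^\top\Gamma D_2\Gamma).$$
*Each of these three terms is nonnegative.*

*Proof.* (i) Let $d_j=\mu_j+e_j-e_{j-1}$, and define $d_j'$ in the same way. By Lemma B.1, $q_j$ differs from
$$q_j^\circ=d_jd_j'+d_{j-1}d_j'+d_jd_{j-1}'$$
by $O(\sqrt\tau)$ in $L^1$ and by $o(1)$ in $L^2$. Multiplying out gives the identity
$$q_j^\circ=\mu_j\mu_j'+(\zeta_j-\omega_j)+\pi_j-\pi_{j-1},\tag{B.4}$$
where
$$\pi_j=\mu_je_j'+\mu_j'e_j+e_je_j'-e_je_{j-1}'-e_j'e_{j-1}.$$
Thus $q_j^\circ=\theta_j+\zeta_j+\pi_j-\pi_{j-1}$. Summing over $j$ proves (B.2).

(ii) By the moment bounds, (B.3) holds in every $L^p$. Conditioning successively on $\mathcal G_{j-1}$, $\mathcal G_{j-2}$ and $\mathcal G_{j-3}$ gives $\mathbb E[\zeta_j^2\mid\mathcal G_{j-3}]=\Sigma+o_{L^1}(1)$, uniformly in $j\ge3$. The variables $\zeta_j^2-\mathbb E[\zeta_j^2\mid\mathcal G_{j-3}]$ are bounded in $L^2$ and uncorrelated at lags of three or more. Their average tends to zero, which proves the first claim.

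For the second claim, let $\bar\pi_j=\pi_j-\mathbb E[\pi_j\mid\mathcal G_{j-1}]$. By (B.3), the subtracted term does not depend on $j$, up to $o_{L^2}(1)$. By (2.1), $\theta_j=\theta+o_{L^2}(1)$ with $\theta=\sigma^A_{s_0}\cdot\sigma^{A'}_{s_0}$. Hence
$$q_j=\theta+y_j+o_{L^2}(1),\qquad y_j=\zeta_j+\bar\pi_j-\bar\pi_{j-1}.$$
The terms in $\theta^2$ cancel from $\mathrm{AVar}_{\tau,N}$. The averages of $y_j$ and $y_jy_{j-2}$ tend to zero, because both have mean zero given $\mathcal G_{j-2}$. Finally, apply the algebraic identity (B.4) with $\zeta$ in place of $\mu$ and $\mu'$, and with $\bar\pi$ in place of $e$ and $e'$. It shows that $y_j^2+2y_jy_{j-1}$ is the sum of $\zeta_j^2$, a martingale difference bounded in $L^2$, and a telescoping term. The second claim now follows from the first.

We may take $\Gamma$ positive semidefinite, as it is in our applications, and then the three terms of $\Sigma$ are nonnegative. ∎

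### B.2 Proofs of Theorems 4.1 and 4.2

At step $\Delta$, the observed price tracks $x$ with $e_j=0$. By Assumption B, $\widehat Z$ tracks $Z$, with $e_j$ equal to the corresponding $\eta_i/\sqrt\Delta$. At step $h$, both series track with $e_j=0$. Indeed, the option errors are $O(\sqrt\Delta)$ in every $L^p$ and $\sqrt\Delta\le\varepsilon h$, so they can be placed in $\rho_j$.

It remains to show that $\widehat G/\varepsilon$ tracks $G/\varepsilon$ at step $h$. Let $\chi_i=\widehat c_i-\mathbb E[\widehat c_i\mid\mathcal F_{t_{i-1}}]$. The conditional form of Lemma B.1 and (2.1) give
$$\big|\mathbb E[\widehat c_i\mid\mathcal F_{t_{i-1}}]-c_{t_{i-1}}\big|\le C\sqrt\Delta,\qquad\mathbb E[\chi_i^2\mid\mathcal F_{t_{i-1}}]\le C.$$
Also, $|\chi_i|\le\Delta^{2\varpi-1}\le\Delta^{-1/4}\le\sqrt m$. For martingale differences and $p\geq2$, Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.11) states that
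$$\Big\|\sum_i\chi_i\Big\|_p\le C_p\Big(\Big\|\sum_i\mathbb E[\chi_i^2\mid\mathcal F_{t_{i-1}}]\Big\|_{p/2}^{1/2}+\big\|\max_i|\chi_i|\big\|_p\Big).$$
The average $\bar\chi_j$ of the $\chi_i$ over the block $(s_{j-1},s_j]$ therefore satisfies $\|\bar\chi_j\|_p\le C_pm^{-1/2}\le C_p\varepsilon\sqrt h$.

On this block, put $w(s)=\lceil(s-s_{j-1})/\Delta\rceil/m$. Summation by parts shows that the value of $\widehat G$ at time $s_j$ is
$$G_{s_j}-\int_{(s_{j-1},s_j]}w(s)\,dG_s+\bar\chi_j+O_{L^p}(\sqrt\Delta).\tag{B.5}$$
So $\widehat G/\varepsilon$ tracks $G/\varepsilon$ with
$$e_j'=\frac1{\varepsilon\sqrt h}\Big(\bar\chi_j-\int_{s_{j-1}}^{s_j}w(s)\,\sigma^G_s\cdot dB_s\Big).\tag{B.6}$$
The drift and the last term of (B.5) go into $\rho_j$. The jumps over the two adjacent blocks go into $J_j$. By linearity, $2\widehat Z+\widehat G$ tracks $2Z+G$ with $e_j=\varepsilon e_j'$.

*Proof of Theorem 4.1.* The martingale term in (B.2) is $O(N^{-1/2})$ in $L^2$.

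In part (i), $N\tau\ge1-2\tau$ at both scales. Each $Q$ therefore estimates the corresponding integral over $[0,1]$ with error $O(\sqrt\tau)$. By (4.1), the total error is at most $C(\sqrt\Delta+\varepsilon\sqrt h)\le C\varepsilon^{1/2}\Delta^{1/4}$.

In part (ii), (2.1) shows that the time average in (B.2) differs from the value at time 1 by $O(\sqrt{N\tau})$ in $L^1$. With $N=\lceil\tau^{-1/2}\rceil$, each $Q$ has error $O(\tau^{1/4})$. The total error is at most $C(\Delta^{1/4}+\varepsilon h^{1/4})$, which is the stated bound. ∎

*Proof of Theorem 4.2.* We mark the fine step $\Delta$ by a superscript $f$ and the block step $h$ by a superscript $b$. Let $t^*=1-l_nh$. We first verify (B.3) with $\mathcal F_{t^*}$-measurable matrices.

Replace every diffusion coefficient in $V_j$ by its value at $t^*$. Replace $\chi_i$ by $(\sigma^x_{t^*}\cdot(B_{t_i}-B_{t_{i-1}}))^2/\Delta-c_{t^*}$. These replacements change $V_j$ by $o(1)$ in $L^2$, uniformly in $j$. This follows from (2.1), Lemma B.1 and the orthogonality of martingale differences.

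At step $h$, the new vectors are i.i.d. given $\mathcal F_{t^*}$, and each depends only on the Brownian increments of its own block. Hence (B.3) holds. At step $\Delta$, the same is true of the coordinates $\mu_j,\mu_j',\omega_j$. These are $\mathcal F_{s_j-}$-measurable, so they are conditionally uncorrelated with the option error at $s_j$. The hypothesis on $\nu_i$ covers the remaining entries of (B.3).

We next bound the variances from below, with all coefficients evaluated at $t^*$. At step $\Delta$,
$$\Sigma^f\ge\Gamma_{55}\ge|\sigma^A|^2|\sigma^{A'}|^2,$$
which is $|\sigma^Z|^4$ for $VV$ and $c|\sigma^Z|^2$ for $LV$.

At step $h$, $\Sigma^b$ is at least the conditional variance of the lag-two term
$$(\mu_j+e_j)e'_{j-2}+(\mu_j'+e_j')e_{j-2}.$$
After the replacements, $\bar\chi_j$ is even in the Brownian increments, so it is uncorrelated with Wiener integrals. By (B.6), $e_j'$ has conditional variance at least $2c^2/(m\varepsilon^2h)\ge c^2$. For $LV$ we have $e_j=0$, and so $\Sigma^b\ge c^3$. For $VV$, the lag-two term equals
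$$\frac2{\sqrt h}\Big(\int_{s_{j-1}}^{s_j}\big(\sigma^Z+(1-w(s))\sigma^G\big)\cdot dB_s+\bar\chi_j\Big)e'_{j-2}.$$
Over a block, the squared mean of $1-w$ is at most $3/4$ of its mean square. Minimizing over $\sigma^G$ shows that the block average of $|\sigma^Z+(1-w)\sigma^G|^2$ is at least $|\sigma^Z|^2/4$. Thus $\Sigma^b\ge c^2|\sigma^Z|^2$. By (2.1) and the hypotheses, $1/\Sigma^f$ and $1/\Sigma^b$ are $O_p(1)$ in all cases.

By (B.2), (2.1) and the conditions on the windows, the estimation error equals
$$\frac1{k_n}\sum_{j=2}^{k_n}\zeta_j^f+\frac\varepsilon{l_n}\sum_{j=2}^{l_n-1}\zeta_j^b+o_p\big(k_n^{-1/2}+\varepsilon l_n^{-1/2}\big).$$
We have dropped the last block term, which is $O_p(\varepsilon/l_n)$. Since $k_n\Delta=o(\sqrt\Delta)=o(h)$, the whole fine window lies inside the dropped block. The block terms, followed by the fine terms, thus form a single martingale difference array.

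Divide this array by the $\mathcal F_{t^*}$-measurable quantity $(\Sigma^f/k_n+\varepsilon^2\Sigma^b/l_n)^{1/2}$. Multiply it by the indicator of $\{\Sigma^f\wedge\Sigma^b\ge\kappa_n\}$, where $\kappa_n\downarrow0$ slowly. This event has probability tending to one. By Proposition B.2(ii), the sum of the squared terms tends to one in probability. The sum of their fourth moments is at most $C\kappa_n^{-2}(1/k_n+1/l_n)\to0$, so the largest term tends to zero in $L^2$.

A martingale difference array with these two properties has an asymptotically standard normal sum (McLeish, 1974, Theorem 2.3). Proposition B.2(ii) lets us replace $\Sigma^f$ and $\Sigma^b$ by their estimators. ∎

### B.3 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.*

*Step 1: the model.* Let $B=(B^0,B^1,B^2,B^3)$ and $x_0=0$. Under both measures, the factors are
$$Y^1=B^1,\qquad Y^2=\int_0^\cdot\sin(Y_s^3)\,dB^1_s+B^2,\qquad Y^3=B^3.$$
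For $\varepsilon\le1/2$, let the diffusive part of $dx$ be $\sqrt{c-1}\,dB^0+dB^1$, where
$$c=4+\sin Y^1+\varepsilon\sin Y^2.$$
Then
$$LV=\cos Y^1+\varepsilon\cos Y^2\sin Y^3,\qquad VV=LV^2+\varepsilon^2\cos^2Y^2.\tag{B.7}$$

We now choose jumps that hide $Y^2$ from the options. For a large constant $M$, put
$$U=\sqrt{2M\log(n)/T},\qquad\varepsilon=U^{r-2}\asymp\varepsilon_*.$$
Let $\phi$ be an even Schwartz function whose Fourier transform $\widehat\phi(v)=\int e^{ivz}\phi(z)\,dz$ takes values in $[0,1]$ and equals one on $[-1,1]$. Let $\phi_0$ be a smooth even cutoff with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Define
$$\phi_U(z)=U\phi(Uz)\phi_0(z),\qquad\varrho(z)=\tfrac12(\partial_z^2+\partial_z)\big(e^{-z/2}\phi_U(z)\big).$$
By scaling and the rapid decay of $\phi$, for every $p$,
$$\int|z|^r|\varrho(z)|\,dz\le CU^{2-r},\qquad\sup_v|\widehat\phi_U(v)-\widehat\phi(v/U)|\le C_pU^{-p}.\tag{B.8}$$
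For $w=\frac12+iv$, integration by parts gives
$$\int\big(e^{wz}-1-w(e^z-1)\big)\varrho(z)\,dz=-\tfrac12\big(v^2+\tfrac14\big)\widehat\phi_U(v).\tag{B.9}$$

Only the price jumps. Let $F_0(z)=2\varepsilon|\varrho(z)|+e^{-4|z|}$. Under $\mathbb Q$, the jump compensator has density
$$F_0(z)-\varepsilon\sin(Y^2_t)\,\varrho(z),$$
and the drift makes $e^x$ a martingale. Under $\mathbb P$, the drift of $x$ is zero, and its jumps form a compound Poisson process with Lévy density $F_0$ that is independent of $B$.

The ratio of the two jump densities lies in $[1/2,3/2]$. The drifts differ by a bounded shift of $B^0$. The two measures are therefore locally equivalent. By (B.8), the model belongs to $\mathcal M(r,K)$ for a $K$ that depends on neither $n$ nor $M$.

*Step 2: the quotes reveal only $Y^1$.* Let $O^*_{t,S}(k)$ be the option prices obtained by deleting $\varepsilon\sin Y^2$ from both the variance and the $\mathbb Q$-compensator. These prices are functions of $Y^1_t$.

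Fix $S\in[T,1]$ and let $X=x_{t+S}-x_t$. By (B.9), the $\mathbb Q$-expectation of $e^{(1/2+iv)X}$ given the factor paths is
$$\Xi\,\exp\Big(-\tfrac12\big(v^2+\tfrac14\big)\int_t^{t+S}\big[3+\sin Y_s^1+\varepsilon(1-\widehat\phi_U(v))\sin Y_s^2\big]\,ds\Big).$$
The factor $\Xi$ collects the contributions of $B^1$ and $F_0$ together with their martingale drifts, and $\mathbb E^{\mathbb Q}_t|\Xi|\le1$. In the starred model the same formula holds, with the same $\Xi$ and without the last term in the bracket.

In both models the bracket is at least one. Hence the two transforms differ by at most $C_p(v^2+\frac14)U^{-p}$ for $|v|\le U$, by (B.8). For $|v|>U$, they differ by at most $e^{-U^2T/2}=n^{-M}$.

As in Lewis (2001), the identity $e^{-|y|/2}=\frac1{2\pi}\int e^{ivy}(v^2+\frac14)^{-1}dv$ gives
$$O_{t,S}(k)=(1\wedge e^k)-\frac{e^{k/2}}{2\pi}\int_{\mathbb R}\frac{e^{-ivk}\,\mathbb E_t^{\mathbb Q}[e^{(1/2+iv)X}]}{v^2+1/4}\,dv.$$
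Since $U\ge n^{\iota/2}$, taking $p$ large yields $|O-O^*|\le Cn^{1/2-M}$, uniformly in $t$, $S$ and $|k|\le\log n$.

We also need a lower bound on $O^*$. In the starred model, write $X=X'+X''$, where $X''$ is the sum of the jumps with Lévy density $e^{-4|z|}$. The variable $X'$ is independent of $X''$ and has bounded second moment. So $|X'|\le C$ with probability at least $1/2$. With probability at least $C^{-1}Te^{-4|k|}$, $X''$ consists of a single jump that then carries $X$ more than one unit beyond the strike. In that case the payoff is at least $e^{-|k|}/2$. Thus
$$O^*\ge C^{-1}Te^{-5|k|}\ge C^{-1}n^{-6}.$$

Given the paths, replacing $O$ by $O^*$ in one quote (3.3) changes its law by at most $C\varsigma^{-1}|O/O^*-1|\le C\varsigma^{-1}n^{7-M}$ in total variation. There are polynomially many quotes. For $M$ large enough, replacing all of them changes the joint law of the paths and the data by $o(1)$.

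We may therefore assume that the estimator is a function of $(Y^1,\mathcal X,\mathcal U)$. Here $\mathcal U$ consists of the price jumps and the variables $\xi$, and it is independent of $B$. The vector $\mathcal X$ has coordinates
$$\mathcal X_i=\int_{t_{i-1}}^{t_i}\sqrt{c_s-1}\,dB_s^0.$$
Given $Y$, these are independent centered normal variables with variances $\int_{t_{i-1}}^{t_i}(c_s-1)\,ds\in[\Delta,5\Delta]$. We denote their conditional law by $\Lambda_Y$.

*Step 3: a nearby factor path.* From now on we work under $\mathbb P$. Let $h=\sqrt\Delta/\varepsilon$, which tends to zero because $\iota<1/(2-r)$. Take $H=1$ for the integrated estimands and $H=\sqrt h$ for the spot estimands. For a small constant $\kappa_1>0$, put
$$\gamma=\kappa_1\sqrt{h/H},\qquad\ell(s)=(s-1+H)^+/H.$$
Define $\widetilde Y=(Y^1,\ Y^2+R,\ Y^3+\gamma\ell)$, where $R_0=0$ and
$$dR_s=-h^{-1}R_s\,ds+(\sin\widetilde Y_s^3-\sin Y_s^3)\,dB_s^1.$$
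Then $R_s=0$ for $s\le1-H$, and $\mathbb ER_s^2\le\gamma^2h/2$ for all $s$. We establish three properties of $\widetilde Y$.

First, its law is close to that of $Y$. The path $\widetilde Y$ is built from
$$\Big(B^1,\ B^2-h^{-1}\int_0^\cdot R_s\,ds,\ B^3+\gamma\ell\Big)$$
in the same way as $Y$ is built from $(B^1,B^2,B^3)$. The process $R$ depends only on $(B^1,B^3)$. We apply the Cameron–Martin formula to $B^3$ and then, conditionally, to $B^2$. Since $h\le H^2$, the Kullback–Leibler divergence between the laws of $\widetilde Y$ and $Y$ is at most
$$\frac{\gamma^2}{2H}+\frac1{2h^2}\int_0^1\mathbb ER_s^2\,ds\le\kappa_1^2\Big(\frac h{2H^2}+\frac14\Big)\le\kappa_1^2.\tag{B.10}$$

Second, the returns hardly distinguish the two paths. Their spot variances differ by at most $\varepsilon|R|$. The formula for the divergence between normal laws and the Cauchy–Schwarz inequality give
$$\mathbb E\,\mathrm{KL}(\Lambda_Y,\Lambda_{\widetilde Y})\le\frac{C\varepsilon^2}\Delta\int_0^1\mathbb ER_s^2\,ds\le\frac{C\varepsilon^2H\gamma^2h}\Delta=C\kappa_1^2.\tag{B.11}$$

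Third, the estimands differ. Let $E_0$ be the event that all three factors stay in $[-1,1]$ up to time 1. Its probability $p_0$ does not depend on $n$. It is positive by the full support of Wiener measure, applied to $(B^1,B^3)$ and then conditionally to $B^2$.

On $[-1,1]^3$, both functions in (B.7) have $y_3$-derivative at least $\varepsilon/20$. Their first and second derivatives in $(y_2,y_3)$ are $O(\varepsilon)$ everywhere. On $E_0$, passing from $Y_s$ to $\widetilde Y_s$ therefore raises each of them by at least
$$\varepsilon\big(\gamma\ell(s)/20-C\gamma^2-C|R_s|\big).$$
We evaluate this at $s=1$ for the spot estimands and integrate it over $[0,1]$ for the integrated ones. Since $\mathbb E|R_s|\le\gamma\sqrt h$, Markov's inequality shows that, for $\gamma$ below an absolute constant,
$$\mathbb P\big(\vartheta(\widetilde Y)-\vartheta(Y)\ge\varepsilon\gamma/50\big)\ge p_0-C\sqrt h.\tag{B.12}$$

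*Step 4: conclusion.* Let $\mathcal E(y)$ be the conditional probability, given the path $Y=y$, that $|\widehat\vartheta-\vartheta(y)|\ge\varepsilon\gamma/100$. The paths $Y$ and $\widetilde Y$ have the same first coordinate. Thus $\widehat\vartheta$ is the same function of $(\mathcal X,\mathcal U)$ for both. On the event in (B.12), it cannot be closer than $\varepsilon\gamma/100$ to both targets. On that event, therefore,
$$\mathcal E(Y)+\mathcal E(\widetilde Y)\ge1-\mathrm{TV}(\Lambda_Y,\Lambda_{\widetilde Y}).$$
By Pinsker's inequality, (B.10) gives $\mathbb E\,\mathcal E(\widetilde Y)\le\mathbb E\,\mathcal E(Y)+\kappa_1$, and (B.11) gives $\mathbb E\,\mathrm{TV}(\Lambda_Y,\Lambda_{\widetilde Y})\le C\kappa_1$. Hence
$$2\,\mathbb P\big(|\widehat\vartheta-\vartheta|\ge\varepsilon\gamma/100\big)\ge p_0-C\sqrt h-C\kappa_1.$$
For $\kappa_1$ small and $n$ large, the right-hand side is at least $p_0/2$. Moreover, $\varepsilon\gamma$ equals $\kappa_1\varepsilon^{1/2}\Delta^{1/4}$ when $H=1$ and $\kappa_1\varepsilon^{3/4}\Delta^{1/8}$ when $H=\sqrt h$. This proves the first row of the theorem.

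For the second row, the estimator does not use $\mathcal X$, so (B.11) is not needed. Steps 3 and 4 then apply to all four estimands with $H=1$ and with $h$ a small constant. This makes $\gamma$ constant and gives a lower bound of order $\varepsilon$. For the third row, take $\varepsilon=1/2$ and no jumps. There are no quotes, so Step 2 is not needed, and Steps 3 and 4 apply unchanged. ∎

*Proof of Corollary 5.2.* The lower bounds come from Theorem 5.1. The upper bounds in (i) and (ii) come from Theorem 4.1 and Proposition 3.1(b), because $\log(1/T)=\iota\log n$. If $\iota<1/(6-3r)$, then $\varepsilon_*^{3/4}n^{-1/8}$ is polynomially larger than $n^{-1/4}$. This completes (ii) and proves necessity in (iii). If $\iota\ge1/(6-3r)$, then $T^{1-r/2}\le n^{-1/6}$. Sufficiency follows from Proposition 3.1(a) and Theorem 4.1(ii) with $\varepsilon=n^{-1/6}$. ∎
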